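\documentclass{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\p}{P}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\mBIC}{mBIC}
\DeclareMathOperator{\mBIK}{mBIC2}
\DeclareMathOperator{\RSS}{RSS}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stars}{\begin{center} * * * \end{center}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}{\Large\bf The critical penalty of modified versions of Bayesian Information Criterion under the sparse Riesz condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study mBIC and mBIC2 in linear regression with \(n\) observations, \(p\geq n\) deterministic predictors and \(b\)-subgaussian errors of variance \(\sigma^2\). The known consistency theorems multiply the gaussian penalty \(2\ln p\) by \(b^2/\sigma^2\). We ask whether this factor is still needed when the design satisfies the sparse Riesz condition, which has so far served only to identify the true model. We prove that the critical penalty per variable is then \(2\max\{\ln p,\,(b^2/\sigma^2)\ln n\}\), so the factor multiplies \(\ln n\) instead of \(\ln p\). Nothing is assumed about individual entries of the design. The order of the Riesz condition is taken to be much larger than both the size of the searched models and \(\ln(n/\ln p)\), and the second requirement is sharp. For large \(p\) the critical penalty is the same for all such designs and all subgaussian distributions. For still larger \(p\) and a higher order, this extends to Pareto errors.
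\end{abstract}

\section{Introduction}
When a model is chosen from \(p\geq n\) predictors, criteria such as mBIC \cite{mbic}, mBIC2 \cite{mbic2} and EBIC \cite{chen,luo} add about \(2\ln p\) per variable to the penalty of BIC. The constant 2 comes from gaussian tails. For \(b\)-subgaussian errors with variance \(\sigma^2\), Szulc \cite{szulc} replaced \(2\ln p\) by \(2\gamma\ln p\) and proved the consistency of mBIC for \(\gamma>b^2/\sigma^2\). Smaller values of \(\gamma\) are allowed there only if \(p\) grows slowly. The ratio \(b^2/\sigma^2\) is unknown in practice, and it can be arbitrarily large even for bounded errors.

In \cite{szulc} the identifiability of the true model is verified through the sparse Riesz condition \cite{zh}. We ask whether this condition also changes the necessary penalty. At first sight it should not. It depends on the design \(X\) only through \(X^TX\), so it is preserved by rotations of the observations, whereas a gaussian approximation requires columns which are spread over many observations.

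Nevertheless, we show that under this condition any \(j\) false predictors reduce the residual sum of squares by at most
\begin{equation*}
(2+o_p(1))\,j\,\max\{\sigma^2\ln p,\ b^2\ln n\},
\end{equation*}
uniformly over the searched models, and that neither term can be lowered. In particular, for \(p=n^\delta\) the original mBIC is consistent as soon as \(\delta>b^2/\sigma^2-1/2\). This is a lower bound on the number of predictors, where \cite{szulc} needs an upper bound.

Earlier results known to us are of two kinds. For general deterministic designs, the constant in the penalty depends on the tails of the errors. Besides \cite{szulc}, see Pokarowski et al. \cite{pok}, where the level is \(2b^2\ln p\), and Zhang et al. \cite{dcic} for sub-Weibull errors. The gaussian constant has been obtained under assumptions on the entries of \(X\). Chernozhukov et al. \cite{cck} treat single columns with bounded entries. Fan et al. \cite{fsz} find the distribution of the best spurious fit of \(j\) columns of a random subgaussian design, for \(j\ln(pn)=o(n^{1/7})\), and Roy et al. \cite{roy} study best subset selection for independent subgaussian entries. Here the design is deterministic, only its Gram matrix is constrained, and the whole range \(j\ln p=o(n)\) is covered.

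The closest work in method is that of Nelson and Nguyen \cite{nn}, who proved that the columns of a restricted isometry cannot all be sparse. Our lemma \ref{flat} is a version of their argument. The main new step is to pass from single columns to their linear combinations, which need not be spread out, without losing a constant factor.

\section{mBIC and mBIC2}
We work with the model
\begin{equation}\label{reg}
Y=X\beta+\e,
\end{equation}
where \(X\) is a deterministic \(n\times p\) matrix with columns \(x_1,\ldots,x_p\). The errors \(\e_1,\ldots,\e_n\) are independent and have a common distribution, not depending on \(n\), with mean zero and variance \(\sigma^2>0\). The true model \(s_0=\{l\colon\beta_l\neq0\}\) has \(p_0\geq1\) elements. For a set \(s\) of \(k(s)\) predictors and a constant \(\gamma>0\), we take the criteria in the form used in \cite{szulc}:
\begin{align*}
\mBIC_\gamma(s)&=n\ln\RSS(s)+k(s)\ln n+2\gamma k(s)\ln p,\\
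\mBIK_\gamma(s)&=\mBIC_\gamma(s)-2\ln(k(s)!).
\end{align*}
The original criteria correspond to \(\gamma=1\). The search is restricted to models of size at most \(K=\lceil kp_0\rceil\), where \(k>1\) is fixed. To treat both criteria together, we put
\begin{equation*}
\pi_n=\begin{cases}\ln n+2\gamma\ln p&\text{for }\mBIC_\gamma,\\
\ln n+2\gamma\ln p-2\ln p_0&\text{for }\mBIK_\gamma.\end{cases}
\end{equation*}
Adding \(j\leq K-p_0\) variables to \(s_0\) raises the penalty by \(j(\pi_n+O(1))\).

\section{Consistency}
A criterion is called consistent if, with probability tending to one, \(s_0\) is its only minimizer among the models of size at most \(K\). We first derive deterministic consequences of the sparse Riesz condition and then apply them to subgaussian and Pareto errors.

\subsection{Notations and basic assumptions}
Throughout, \(p\geq n\) and \(\ln p=o(n)\). The lemmas and theorems \ref{upper} and \ref{lower} use only \(p\geq n/2\), and in them \(K\) may be any sequence of positive integers. We write
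\begin{equation*}
h=\ln p,\qquad \ell=\ln(n/\ln p).
\end{equation*}
Both tend to infinity. Let \(H(s)\) be the orthogonal projection on the span of \(\{x_l\colon l\in s\}\), and let \(\mu=X\beta\) and \(\Delta(s)=\|\mu-H(s)\mu\|^2\). The first of our two conditions is taken from \cite{luo,szulc}.

\medskip\noindent\textbf{Consistency condition}
\begin{equation}\label{ident}
\min\left\{\frac{\Delta(s)}{p_0\ln p}\colon s_0\not\subset s,\ k(s)\leq K\right\}\rightarrow\infty.
\end{equation}

\noindent\textbf{Sparse Riesz condition of order \(L\).} There are constants \(0<c_1\leq c_2<\infty\) such that
\begin{equation}\label{riesz}
c_1\|a\|^2\leq\tfrac1n\|Xa\|^2\leq c_2\|a\|^2
\end{equation}
for all \(a\) with at most \(L\) non-zero entries.

\medskip
The integer \(L\leq n\) depends on \(n\), and we will require that
\begin{equation}\label{order}
L/K\rightarrow\infty,\qquad L/\ell\rightarrow\infty.
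\end{equation}
The first requirement can be met whenever (\ref{riesz}) holds, with the same constants, for every fixed multiple of \(p_0\). The second follows from the first if \(p_0\geq\ln n\). A matrix with independent standard normal entries satisfies (\ref{riesz}) with \(c_1=1/2\), \(c_2=2\) and probability tending to one if \(L\ln p=o(n)\) \cite{rip}. Since \(\ell\ln p=o(n)\), designs satisfying (\ref{riesz}) and (\ref{order}) exist whenever \(K\ln p=o(n)\).

In the proofs we rescale \(Y\) and \(X\) so that \(\sigma=1\) and (\ref{riesz}) reads
\begin{equation}\label{norm}
c\|a\|^2\leq\|Xa\|^2\leq\|a\|^2,\qquad c=c_1/c_2.
\end{equation}
For \(v\in\mathbb R^n\) and a set of rows \(T\), the vector \(v[T]\) equals \(v\) on \(T\) and zero elsewhere. We put \(\|v\|_{(t)}=\max_{|T|\leq t}\|v[T]\|\). By \(\mathcal A_j\) we denote the set of \(a\in\mathbb R^p\) with \(\|a\|\leq1\) and at most \(j\) non-zero entries. Such vectors satisfy \(\|a\|_1\leq\sqrt j\). The letter \(g\) stands for a standard normal vector in \(\mathbb R^n\). Inequalities are claimed for all \(n\) beyond a bound which may depend on the fixed constants, but not on \(j\) or \(s\).

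\subsection{Consequences of the sparse Riesz condition}
In the following three lemmas we assume (\ref{order}) and (\ref{norm}). The first says that few columns can be concentrated on a given set of rows. Its proof is the Elias--Bassalygo averaging argument from coding theory.

\begin{lemma}\label{count}
Let \(D\leq L\) be a positive integer.
\begin{itemize}
\item[(a)] For every \(u\in\mathbb R^n\), fewer than \(D\) columns satisfy \(|\ip{x_l}{u}|>\|u\|/\sqrt D\).
\item[(b)] If \(\tau>0\) and \(\tau^2D\geq2\), then for every set of rows \(T\),
\begin{equation*}
\#\{l\colon\|x_l[T]\|\geq\tau\}\leq3D\exp\left(\frac{4|T|}{\tau^2D}\right).
\end{equation*}
\end{itemize}
\end{lemma}

\begin{proof}
Any \(D\) columns form a matrix of spectral norm at most one, which gives (a).

Let \(\|x_l[T]\|\geq\tau\). Denote by \(Z\) the coordinate of \(g[T]\) in the direction of \(x_l[T]\), and put \(R=\|g[T]\|^2-Z^2\). These variables are independent, and \(\p(R\leq2|T|)\geq1/2\). From \((y+z)^2\leq2y^2+2z^2\) we get \(\p(|Z|>y)\geq e^{-y^2}/\sqrt2\). Hence the event
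\begin{equation*}
R\leq2|T|,\qquad Z^2>4|T|/(\tau^2D)
\end{equation*}
has probability at least \(\frac13\exp(-4|T|/(\tau^2D))\). On this event,
\begin{equation*}
D\ip{x_l}{g[T]}^2\geq\tau^2DZ^2\geq Z^2+\tfrac12\tau^2DZ^2>\|g[T]\|^2.
\end{equation*}
We obtain (b) by taking the expectation in (a) with \(u=g[T]\).
\end{proof}

Taking \(D=L\), \(\tau=2/\sqrt L\) and summing over all sets of \(t\) rows, we get
\begin{equation}\label{top}
\#\{l\colon\|x_l\|_{(t)}\geq2/\sqrt L\}\leq3n\,(e^2n/t)^t,\qquad1\leq t\leq n.
\end{equation}

\begin{lemma}\label{flat}
Fix \(\eta\in(0,1)\). There are numbers \(\zeta=\zeta_n\rightarrow0\) and a set \(J\) of at most \(np^\eta\) indexes with the following property. For \(l\notin J\), setting some entries of \(x_l\) to zero gives a vector \(z_l\) with
\begin{equation*}
\|x_l-z_l\|\leq2/\sqrt L,\qquad\|z_l\|_\infty\leq\zeta/\sqrt h.
\end{equation*}
\end{lemma}

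\begin{proof}
If \(\eta h\geq2\ell\), put \(t=\lfloor\eta h/(2\ell)\rfloor\geq\eta h/(4\ell)\) and let \(J\) be the set counted in (\ref{top}). We have
\begin{equation*}
t\ln\frac{e^2n}{t}\leq\frac{\eta h}{2\ell}\left(\ell+\ln\frac{2e^2\ell}{\eta}\right)=\left(\tfrac12+o(1)\right)\eta h,
\end{equation*}
so \(|J|\leq np^\eta\). For \(l\notin J\) we remove the \(t\) entries of \(x_l\) which are largest in absolute value. The remaining ones are bounded by \(2/\sqrt{Lt}\leq4\sqrt{\ell/(\eta Lh)}\), and \(\ell/L\rightarrow0\).

If \(\eta h<2\ell\), we apply lemma \ref{count}(a) to the coordinate vectors, with \(D=\min\{L,\lceil h^2\rceil\}\). All but \(nD\leq np^\eta\) columns satisfy \(\|x_l\|_\infty\leq1/\sqrt D\). Since \(h/D\leq\max\{2\ell/(\eta L),1/h\}\rightarrow0\), we can take \(z_l=x_l\).
\end{proof}

For a combination of \(j\) columns we need entries much smaller than \(1/\sqrt{jh}\), while lemma \ref{flat} gives only \(\zeta\sqrt{j/h}\). The next lemma does not exclude large entries. It shows that they can be located from a small sample of the \(j\) columns, so there are few possible locations. The sampling is Maurey's empirical method \cite{maurey}, and its use resembles the container method in combinatorics.

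\begin{lemma}\label{cont}
Fix \(\eta,\kappa\in(0,1)\) and take \(J\) from lemma \ref{flat}. There is a constant \(C=C(\eta,\kappa)\) and, for every \(j\leq K\), a family \(\mathcal T_j\) of at most \(p^{\eta j}\) sets, each of at most \(Cjh\) rows, with the following property. For every \(a\in\mathcal A_j\) vanishing on \(J\), there are \(T\in\mathcal T_j\) and a vector \(w\) vanishing on \(T\) such that
\begin{equation*}
\|w\|_\infty\leq\kappa/\sqrt{jh},\qquad\|(Xa)[T^c]-w\|\leq\eta.
\end{equation*}
\end{lemma}

\begin{proof}
Put \(y=\kappa/\sqrt{jh}\) and \(v=\sum_la_lz_l\). Then \(\|Xa-v\|\leq2\sqrt{K/L}\leq\eta/2\) and \(\|v\|\leq2\). If \(j<2/\eta\), then \(\|v\|_\infty\leq\zeta\sqrt{j/h}\leq y\), and we take \(\mathcal T_j=\{\emptyset\}\) and \(w=v\).

Otherwise let \(r=\lfloor\eta j/2\rfloor\geq\eta j/4\). Consider the random vector equal to \(\sqrt j\,\mathrm{sign}(a_l)z_l\) with probability \(|a_l|/\sqrt j\), and to zero with the remaining probability. Its mean is \(v\). Draw \(r\) independent copies. Denote their average by \(\bar Z\), and the average of the squares of their \(i\)th entries by \(V_i\). With \(\theta=\eta^2/200\), define
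\begin{equation*}
T=\{i\colon|\bar Z_i|\geq y/2\ \text{ or }\ V_i\geq\theta ry^2/2\}.
\end{equation*}
The set \(T\) is determined by the sample. Over all choices of \(a\) there are at most \((2p+1)^r\leq p^{\eta j}\) possible samples. Since \(\E\|\bar Z\|^2\leq4+j/r\) and \(\sum_iV_i\leq j\),
\begin{equation*}
\E|T|\leq\frac{4(4+j/r)}{y^2}+\frac{2j}{\theta ry^2}\leq\frac{Cjh}{3}
\end{equation*}
for a suitable \(C(\eta,\kappa)\). Let \(\mathcal T_j\) consist of the possible sets \(T\) with \(|T|\leq Cjh\).

Take a row \(i\) with \(|v_i|>y\) and put \(m_i=\E V_i\). If \(m_i\leq\theta ry^2\), Chebyshev's inequality gives
\begin{equation*}
\p(i\notin T)\leq\p(|\bar Z_i-v_i|>y/2)\leq\frac{4m_i}{ry^2}\leq4\theta.
\end{equation*}
If \(m_i>\theta ry^2\), we use the bound \(j\zeta^2/h\) on the squared entries of the sampled vectors. It gives \(\Var(V_i)\leq j\zeta^2m_i/(hr)\), and so
\begin{equation*}
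\p(i\notin T)\leq\p(V_i<m_i/2)\leq\frac{4j\zeta^2}{hrm_i}\leq\frac{64\zeta^2}{\theta\eta^2\kappa^2}\leq4\theta.
\end{equation*}
Therefore the sum of \(v_i^2\) over the rows with \(i\notin T\) and \(|v_i|>y\) has mean at most \(16\theta\). By Markov's inequality there is a sample for which this sum is at most \(48\theta\leq\eta^2/4\) and \(|T|\leq Cjh\). For this sample we let \(w\) be the restriction of \(v\) to \(\{i\notin T\colon|v_i|\leq y\}\).
\end{proof}

\subsection{Subgaussian error}
\begin{definition}
A random variable \(\xi\) is \(b\)-subgaussian if \(\E e^{t\xi}\leq e^{b^2t^2/2}\) for all real \(t\).
\end{definition}

For \(b\)-subgaussian errors we put \(B=b/\sigma\geq1\) and
\begin{equation*}
M_n=2\max\{\ln p,\ B^2\ln n\}.
\end{equation*}
After rescaling, the errors are \(B\)-subgaussian with variance one. We need three known facts. The first follows from Chernoff's bound and Taylor's formula, and the second from gaussian concentration. The third is Talagrand's comparison inequality, see \cite[Sections 8.5 and 8.6]{versh}.

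\begin{fact}\label{f1}
For \(\|v\|\leq1\) and \(y>0\) we have \(\p(|\ip v\e|>By)\leq2e^{-y^2/2}\). For every \(\eta>0\) there is \(t_0>0\) such that \(\E e^{t\e_1}\leq e^{(1+\eta)t^2/2}\) for \(|t|\leq t_0\).
\end{fact}

\begin{fact}\label{f2}
For vectors \(v_1,\ldots,v_N\) of norm at most \(\tau\), \(\E\max_m|\ip{v_m}{g}|\leq\tau\sqrt{2\ln(2N)}\). For orthogonal projections \(H_1,\ldots,H_N\) of rank at most \(j\), \(\E\max_m\|H_mg\|\leq\sqrt j+\sqrt{2\ln N}\).
\end{fact}

\begin{fact}\label{f3}
There is an absolute constant \(C_0\) such that for every subset \(V\) of the unit ball of \(\mathbb R^n\) and every \(y>0\),
\begin{equation*}
\p\left(\sup_{v\in V}|\ip v\e|>C_0B\Big(\E\sup_{v\in V}|\ip vg|+y\Big)\right)\leq2e^{-y^2}.
\end{equation*}
\end{fact}

We now show that the rows singled out in lemma \ref{cont} contribute little to a spurious fit. It is essential that the bound does not involve \(C\).

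\begin{lemma}\label{rows}
Assume (\ref{order}) and (\ref{norm}), let the errors be \(B\)-subgaussian, and take the families \(\mathcal T_j\) from lemma \ref{cont}. With probability tending to one,
\begin{equation*}
|\ip{(Xa)[T]}{\e}|\leq5C_0B\sqrt{\eta jh}\qquad\text{for all }j\leq K,\ T\in\mathcal T_j,\ a\in\mathcal A_j.
\end{equation*}
\end{lemma}

\begin{proof}
Fix \(j\) and \(T\in\mathcal T_j\), and let \(J_T=\{l\colon\|x_l[T]\|\geq\sqrt\eta\}\). Choose a fixed integer \(A\geq\max\{8C,2\}/\eta^2\). Because \(L/K\rightarrow\infty\), lemma \ref{count}(b) applies with \(D=Aj\) and gives \(|J_T|\leq3Ajp^{\eta/2}\). So \(J_T\) has at most \((3eAp^{\eta/2})^j\leq p^{\eta j}\) subsets of size at most \(j\).

Split \(a\) into its parts on and outside \(J_T\). For the first part we use the bound for projections in fact \ref{f2}. For the second we use the bound for vectors, together with \(\|a\|_1\leq\sqrt j\). This gives
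\begin{equation*}
\E\sup_{a\in\mathcal A_j}|\ip{(Xa)[T]}{g}|\leq\sqrt j+\sqrt{2\eta jh}+\sqrt{2\eta j\ln(2p)}\leq3\sqrt{\eta jh}.
\end{equation*}
We apply fact \ref{f3} with \(y^2=2\eta jh\). The total probability of failure is at most \(\sum_{j\geq1}2p^{\eta j}p^{-2\eta j}\rightarrow0\).
\end{proof}

\begin{theorem}\label{upper}
Let the errors be \(b\)-subgaussian and let the conditions (\ref{riesz}) and (\ref{order}) hold. Then
\begin{equation*}
\max_{1\leq k(s)\leq K}\frac{\e^TH(s)\e}{k(s)}\leq(2+o_p(1))\max\{\sigma^2\ln p,\ b^2\ln n\}.
\end{equation*}
\end{theorem}

\begin{proof}
Note that \(2h\leq M_n\leq3B^2h\). Fix \(\eta\in(0,\sqrt c/2)\), take \(t_0\) from fact \ref{f1}, and choose \(\kappa\in(0,1)\) with \(2\kappa B\sqrt{3/c}\leq t_0\). Take \(J\) and \(\mathcal T_j\) from lemma \ref{cont}, applied with \(\eta\kappa\) in place of \(\kappa\). For \(1\leq j\leq K\) put
\begin{equation*}
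y=\kappa/\sqrt{jh},\qquad\lambda=\sqrt{jM_n/c},
\end{equation*}
so that \(2\lambda y\leq t_0\).

We first pass to finitely many coefficient vectors. For \(0\leq j_1\leq j\), let \(\mathcal G(j,j_1)\) be the set of \(a\in\mathcal A_j\) such that
\begin{itemize}
\item all entries of \(a\) are integer multiples of \(\eta/\sqrt j\),
\item at most \(j_1\) non-zero entries lie in \(J\), and at most \(j-j_1\) outside \(J\),
\item \(\|Xa\|\leq\sqrt c+\eta\).
\end{itemize}
Write \(a=a'+a''\), where \(a'\) is the part on \(J\). Since \(\|a\|_1\leq\sqrt j\), a given set of at most \(j\) indexes supports at most \(2^{2j+j/\eta}\leq p^{\eta j}\) grid vectors of \(\mathcal A_j\). Hence \(a'\) takes at most \(n^{j_1}p^{2\eta j}\) values, and
\begin{equation}\label{card}
|\mathcal G(j,j_1)|\leq\min\{n^{j_1}p^{j-j_1+2\eta j},\ p^{2j}\}.
\end{equation}

Let \(k(s)=j\) and \(|s\cap J|=j_1\). There is \(a^*\) supported on \(s\) with \(\|Xa^*\|=\sqrt c\) and \(\ip{Xa^*}{\e}=\sqrt c\,\|H(s)\e\|\). By (\ref{norm}), \(\|a^*\|\leq1\). Rounding its entries towards zero, we get \(a\in\mathcal G(j,j_1)\) with \(\|a-a^*\|\leq\eta\), and therefore
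\begin{equation}\label{net}
(\sqrt c-\eta)\|H(s)\e\|\leq\ip{Xa}{\e}.
\end{equation}

\stars

Next we decompose \(Xa\) for \(a\in\mathcal G(j,j_1)\). Lemma \ref{cont} assigns to \(a''\) a set \(T\) and a vector \(w\) with \(\|w\|_\infty\leq\eta y\), both deterministic. Let \(U=\{i\colon|(Xa')_i|>y\}\). Then \(|U|\leq y^{-2}\), so \(\|w[U]\|\leq\eta\). We have
\begin{equation}\label{dec}
Xa=(Xa)[T]+u_1+u_2+d,
\end{equation}
where
\begin{gather*}
u_1=(Xa')[U\setminus T],\qquad u_2=(Xa'+w)[(U\cup T)^c],\\
d=(Xa'')[T^c]-w+w[U].
\end{gather*}
The vectors \(u_1\) and \(u_2\) have disjoint supports, and
\begin{equation}\label{sizes}
\|d\|\leq2\eta,\qquad\|u_2\|_\infty\leq2y,\qquad\|u_1\|^2+\|u_2\|^2\leq(\sqrt c+3\eta)^2.
\end{equation}
Moreover, \(u_1\) is determined by \(a'\) and \(T\), so it takes at most \(n^{j_1}p^{3\eta j}\) values. Define
\begin{equation*}
S_1=\frac{1}{B^2}\left(\lambda\ip{u_1}{\e}-\frac{\lambda^2}{2}\|u_1\|^2\right),\qquad
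S_2=\lambda\ip{u_2}{\e}-\frac{(1+\eta)\lambda^2}{2}\|u_2\|^2.
\end{equation*}
We have \(\E e^{S_1}\leq1\) because the errors are \(B\)-subgaussian, and \(\E e^{S_2}\leq1\) because \(\lambda\|u_2\|_\infty\leq t_0\). The two variables are independent, so \(\E e^{S_1+S_2}\leq1\) as well.

By Markov's inequality, fact \ref{f1} and the counts above, the inequalities
\begin{align*}
S_1&\leq j_1\ln n+4\eta jh,\\
S_1+S_2&\leq j_1\ln n+(j-j_1)h+4\eta jh,\\
|\ip d\e|&\leq5\eta B\sqrt{jh}
\end{align*}
hold for all \(a\in\mathcal G(j,j_1)\), except on an event of probability at most \(4p^{-\eta j}\). For the first inequality the union is taken over the values of \(u_1\) only, and for the other two we use (\ref{card}). Since \(\sum_{j\geq1}(j+1)p^{-\eta j}\rightarrow0\), with probability tending to one they hold for all \(j\) and \(j_1\). Then
\begin{align*}
B^2S_1+S_2&=(B^2-1)S_1+(S_1+S_2)\\
&\leq j_1B^2\ln n+(j-j_1)h+4B^2\eta jh\leq\tfrac12jM_n+4B^2\eta jh.
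\end{align*}
Combining this with (\ref{dec}), (\ref{sizes}) and lemma \ref{rows}, we obtain
\begin{align*}
\ip{Xa}{\e}&\leq\frac{(1+\eta)\lambda(\sqrt c+3\eta)^2}{2}+\frac{jM_n+8B^2\eta jh}{2\lambda}+5B(C_0\sqrt\eta+\eta)\sqrt{jh}\\
&\leq\sqrt{cjM_n}\,(1+C'\sqrt\eta),
\end{align*}
where \(C'\) depends only on \(B\) and \(c\). As \(\eta\) is arbitrarily small, the theorem follows from (\ref{net}).
\end{proof}

The term \(2\sigma^2\ln p\) is attained by every design considered. To show this we use Lindeberg's method with a smooth maximum, as in \cite{chat,cck}. Related comparisons which do not depend on the dimension are given in \cite{sharma}.

\begin{theorem}\label{lower}
Under the assumptions of theorem \ref{upper}, if \(\liminf\ln p/\ln n>1\), then
\begin{equation*}
\max_{l\leq p}\e^TH(\{l\})\e\geq(2+o_p(1))\sigma^2\ln p.
\end{equation*}
\end{theorem}

\begin{proof}
Choose \(\eta\) in lemma \ref{flat} so small that \(|J|\leq p/2\). Fix \(\rho\in(0,1)\), and put \(\bar x_l=x_l/\|x_l\|\) and \(D=\lceil1/(c\rho^2)\rceil\). By lemma \ref{count}(a), each \(\bar x_l\) has inner product larger than \(\rho\) with fewer than \(D\) of these vectors. So we can choose greedily a set \(S\) of at least \(p/(2D)\) indexes outside \(J\), with pairwise inner products at most \(\rho\). By Slepian's inequality,
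\begin{equation}\label{slep}
\max_{l\in S}\ip{\bar x_l}{g}\geq\big(\sqrt{2(1-\rho)}+o_p(1)\big)\sqrt h.
\end{equation}
Let \(w_l=z_l/\|x_l\|\). Then \(\|w_l\|\leq1\) and \(\|w_l\|_\infty\leq\zeta'/\sqrt h\), where \(\zeta'=\zeta/\sqrt c\rightarrow0\). Since \(\|w_l-\bar x_l\|\leq2/\sqrt{cL}\), replacing \(\bar x_l\) by \(w_l\) changes the maximum by \(o_p(\sqrt h)\), both for \(g\) and for \(\e\).

For a fixed \(A>0\) define
\begin{equation*}
F(u)=\frac{1}{Ah}\ln\sum_{l\in S}\exp\big(A\sqrt h\ip{w_l}{u}\big).
\end{equation*}
Then \(0\leq F(u)-h^{-1/2}\max_{l\in S}\ip{w_l}{u}\leq1/A\). Let \(\psi_i(u)\) be the average of the squared \(i\)th entries of the \(w_l\), with weights proportional to the terms of the above sum. We have \(\sum_i\psi_i\leq1\), and a change of \(u_i\) by \(y\) changes \(\psi_i\) by a factor of at most \(e^{2A\zeta'|y|}\). Differentiation gives
\begin{equation*}
|\partial_iF|\leq\zeta'/h,\quad(\partial_iF)^2\leq\psi_i/h,\quad|\partial_i^2F|\leq A\psi_i,\quad|\partial_i^3F|\leq2A^2\zeta'\psi_i.
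\end{equation*}
If \(\phi\) is a fixed bounded function with three bounded derivatives and \(\Phi=\phi\circ F\), it follows that \(|\partial_i^3\Phi|\leq O(\zeta')\psi_i\).

For \(t\in[0,1]\), let \(u(t)\) have independent entries, equal to \(\e_i\) with probability \(t\) and to \(g_i\) otherwise. Let \(u^{i,y}\) be \(u(t)\) with the \(i\)th entry replaced by \(y\). Then
\begin{equation*}
\frac{d}{dt}\E\Phi(u(t))=\sum_i\E\left[\Phi(u^{i,\e_i})-\Phi(u^{i,g_i})\right].
\end{equation*}
In Taylor's expansions around \(u^{i,0}\), the terms of order at most two have equal means. The remainders contribute \(O(\zeta')\E\psi_i(u^{i,0})\), because \(\e_i\) and \(g_i\) have all exponential moments. By independence,
\begin{equation*}
\E\psi_i(u(t))\geq\E\psi_i(u^{i,0})\,\E e^{-2A\zeta'|u_i(t)|}\geq\tfrac12\E\psi_i(u^{i,0}).
\end{equation*}
Hence the derivative is \(O(\zeta')\) uniformly in \(t\), and \(\E\Phi(\e)-\E\Phi(g)\rightarrow0\). Take \(\phi\) increasing from 0 to 1 on \([\sqrt{2(1-\rho)}-2\rho,\sqrt{2(1-\rho)}-\rho]\) and constant elsewhere. By (\ref{slep}), \(\E\Phi(g)\rightarrow1\), so \(F(\e)\geq\sqrt{2(1-\rho)}-2\rho\) with probability tending to one. It remains to let \(\rho\rightarrow0\) and \(A\rightarrow\infty\).
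\end{proof}

We can now state the main theorem about the criteria.

\begin{theorem}\label{main}
Consider the model (\ref{reg}) with \(b\)-subgaussian errors and \(p_0\ln p=o(n)\), and let the conditions (\ref{ident}), (\ref{riesz}) and (\ref{order}) hold. For each of \(\mBIC_\gamma\) and \(\mBIK_\gamma\) the following is true.
\begin{itemize}
\item[(a)] If \(\liminf\pi_n/M_n>1\), the criterion is consistent.
\item[(b)] If \(\liminf\ln p/\ln n>1\) and \(\limsup\pi_n/(2\ln p)<1\), the probability that the criterion selects \(s_0\) tends to zero.
\end{itemize}
\end{theorem}

\begin{proof}
By the law of large numbers and \(\E\|H(s_0)\e\|^2=p_0\), we have \(\RSS(s_0)=n(1+o_p(1))\).

Let \(s_0\not\subset s\). By theorem \ref{upper} with \(2K\) in place of \(K\),
\begin{equation*}
W=\max_{k(s)\leq2K}\|H(s)\e\|^2=O_p(p_0h).
\end{equation*}
The vector \(\mu-H(s)\mu\) lies in the span of the columns from \(s\cup s_0\), so
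\begin{equation*}
\RSS(s)-\RSS(s_0)\geq\Delta(s)-2\sqrt{\Delta(s)W}-W.
\end{equation*}
Fix \(A>0\). By (\ref{ident}), with probability tending to one, all such \(s\) with \(k(s)\leq K\) satisfy
\begin{equation*}
n\ln\frac{\RSS(s)}{\RSS(s_0)}\geq n\ln\left(1+\frac{Ap_0h}{n}\right)=(A+o(1))p_0h.
\end{equation*}
The penalties differ by \(O(p_0h)\). Taking \(A\) large, we see that all these models lose to \(s_0\).

\stars

Now let \(s_0\subset s\) and \(j=k(s)-p_0\geq1\). Let \(\tilde X\) have the columns \((I-H(s_0))x_l\), \(l\notin s_0\), and denote its projections by \(\tilde H\). This matrix satisfies (\ref{norm}) with order \(L-p_0\). Indeed, the upper bound is preserved by a projection, and the lower bound holds because \(\tilde Xa=X(a+a_0)\) for some \(a_0\) supported on \(s_0\). Theorem \ref{upper} applied to \(\tilde X\) gives, uniformly in \(s\),
\begin{equation*}
\RSS(s_0)-\RSS(s)=\e^T\tilde H(s\setminus s_0)\e\leq(1+o_p(1))jM_n.
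\end{equation*}
Because \(KM_n=o(n)\), it follows that
\begin{equation*}
n\ln\frac{\RSS(s_0)}{\RSS(s)}=(1+o_p(1))\,\e^T\tilde H(s\setminus s_0)\e,
\end{equation*}
again uniformly. The penalty increases by \(j(\pi_n+O(1))\), which proves (a). For (b) we take \(j=1\) and apply theorem \ref{lower} to \(\tilde X\).
\end{proof}

\subsection{Pareto error}
The simulations in \cite{szulc} suggest that the criteria can also work for Pareto errors. If \(\ln n=o(\ln p)\), the parameter \(b\) disappears from theorem \ref{upper}, and this allows us to truncate the errors at an arbitrarily high level. For a fixed \(\nu>2\) we assume
\begin{equation}\label{par}
\frac{\ln p}{n^{2/\nu}}\rightarrow\infty,\qquad\frac{L}{(n/\ln p)^{2/\nu}\,\ell^{2/\nu-1}}\rightarrow\infty.
\end{equation}
The second denominator is \(o(n/\ln p)\), so such designs exist. The following lemma controls the part removed by truncation.

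\begin{lemma}\label{tail}
Assume (\ref{norm}) and (\ref{par}). Let \(\xi_1,\ldots,\xi_n\) be independent copies of a fixed random variable with mean zero, variance at most \(\tau^2\), where \(\tau>0\), and \(\p(|\xi_1|>x)=O(x^{-\nu})\). Then \(\max_l|\ip{x_l}{\xi}|\leq8\tau\sqrt h\) with probability tending to one.
\end{lemma}

\begin{proof}
Let \(t_*=\lceil h/\ell\rceil\). For \(1\leq t\leq t_*\) put \(Q_t=(n/t)^{1/\nu}\) and \(R_t=t\ln(e^2n/t)\). Both \(R_t\) and \(tQ_t^2\) increase with \(t\). We have \(R_1\geq\ln(3n)\), \(h\leq R_{t_*}\leq2h\) and, by (\ref{par}),
\begin{equation}\label{small}
\max_{t\leq t_*}Q_t\sqrt{t/L}=o(\sqrt h).
\end{equation}
Define the level of a column as the largest \(t\in\{0,\ldots,t_*\}\) with \(\|x_l\|_{(t)}<2/\sqrt L\). There are \(O(n^2)\) columns of level zero and at most \(e^{3R_t}\) columns of level \(t\geq1\). For \(t<t_*\) this follows from (\ref{top}) and \(R_{t+1}\leq2R_t\), and for \(t=t_*\) from \(p\leq e^{R_{t_*}}\).

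Let \(x_l\) have level \(t\geq1\), and let \(z\) be \(x_l\) without its \(t\) largest entries in absolute value, so that \(\|z\|_\infty\leq2/\sqrt{Lt}\). Put \(\xi_i^t=\xi_i\mathbf 1\{|\xi_i|\leq Q_t\}\). By Daniels' inequality for the empirical distribution function \cite[Chapter 9]{sw}, with probability at least \(1-O(1/A)\) we have
\begin{equation*}
\#\{i\colon|\xi_i|>x\}\leq Anx^{-\nu}\qquad\text{for all }x>0.
\end{equation*}
On this event the \(i\)th largest of the \(|\xi_i|\) is at most \((An/i)^{1/\nu}\), and the sums \(\ip{x_l}{\xi}\) and \(\ip{z}{\xi^t}\) differ in at most \((A+1)t\) rows. By the Cauchy--Schwarz inequality, their difference is \(O_p(Q_t\sqrt{t/L})\), uniformly in \(l\) and \(t\). Also
\begin{equation*}
|\E\ip{z}{\xi^t}|\leq n\|z\|_\infty O(Q_t^{1-\nu})=O(Q_t\sqrt{t/L}).
\end{equation*}
By (\ref{small}), both quantities are negligible compared with \(\sqrt h\).

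Take \(\lambda=R_t/(\tau\sqrt h)\). By (\ref{small}), \(\lambda\|z\|_\infty Q_t\leq\theta_n\ln(1+Q_t)\) for some \(\theta_n\rightarrow0\) not depending on \(l\) or \(t\). By concavity of the logarithm, \(e^{\lambda\|z\|_\infty x}\leq(1+x)^{\theta_n}\) for \(0\leq x\leq Q_t\). Since \(\nu>2\), we have \(\E[\xi_1^2(1+|\xi_1|)^{\theta_n}]\leq2\tau^2\) for large \(n\). The inequality \(e^u\leq1+u+u^2e^{|u|}/2\) now gives \(\E\exp(\pm\lambda\ip{z}{\xi^t-\E\xi^t})\leq e^{\lambda^2\tau^2}\). Hence
\begin{equation*}
\p\left(|\ip{z}{\xi^t-\E\xi^t}|>7\tau\sqrt h\right)\leq2e^{-7R_t+R_t^2/h}\leq2e^{-5R_t}.
\end{equation*}
The sum over all columns of positive level is at most \(2t_*e^{-2R_1}\rightarrow0\).

For the columns of level zero, we truncate at a level \(Q\) with \(Q/n^{1/\nu}\rightarrow\infty\) and \(Q=o(\sqrt h)\). With probability tending to one this changes no \(\xi_i\), and it shifts the means of the sums by \(O(\sqrt n\,Q^{1-\nu})=o(1)\). By Bennett's inequality, a deviation from the mean larger than \(\tau\sqrt h\) has probability at most
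\begin{equation*}
2\left(\frac{e\tau}{2Q\sqrt h}\right)^{\tau\sqrt h/(2Q)}=o(n^{-2}),
\end{equation*}
because the base is below \(n^{-1/\nu}\) and the exponent tends to infinity.
\end{proof}

\begin{theorem}\label{pareto}
Consider the model (\ref{reg}) with \(\p(|\e_1|>x)=O(x^{-\nu})\), \(\nu>2\), and \(p_0\ln p=o(n)\). Let the conditions (\ref{ident}), (\ref{riesz}), (\ref{order}) and (\ref{par}) hold. Then \(\mBIC_\gamma\) and \(\mBIK_\gamma\) are consistent for \(\gamma>1\). For \(\gamma<1\) they select \(s_0\) with probability tending to zero.
\end{theorem}

\begin{proof}
Fix a small \(\tau>0\). Write \(\e_i=\e_i'+\xi_i\), where \(\e_i'\) is \(\e_i\mathbf 1\{|\e_i|\leq A\}\) minus its mean, and the constant \(A\) is so large that \(\Var(\xi_1)\leq\tau^2\). The variables \(\e_i'\) are bounded, and their standard deviation is within \(\tau\) of one. By (\ref{norm}) and lemma \ref{tail}, with probability tending to one,
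\begin{equation*}
\|H(s)\xi\|\leq\sqrt{k(s)/c}\,\max_l|\ip{x_l}{\xi}|\leq8\tau\sqrt{k(s)h/c}\qquad\text{for all }k(s)\leq L.
\end{equation*}
We apply theorems \ref{upper} and \ref{lower} to \(\e'\), note that \(\ln n=o(h)\), and let \(\tau\rightarrow0\). This gives the conclusions of both theorems for \(\e\), with \((2+o_p(1))\ln p\) on the right-hand side. The same argument applies to \(\tilde X\). So the proof of theorem \ref{main} goes through with \(M_n=2\ln p\), and \(\pi_n/M_n\rightarrow\gamma\) for both criteria.
\end{proof}

\section{Examples}
Suppose that \(\ln p/\ln n\rightarrow\delta\in[1,\infty]\). Theorem \ref{main} gives the consistency of \(\mBIC_\gamma\) for
\begin{equation*}
\gamma>\max\left\{1,\frac{B^2}{\delta}\right\}-\frac{1}{2\delta},
\end{equation*}
whereas the condition in \cite{szulc} is \(\gamma>B^2-1/(2\delta)\).

As an illustration, take centered Bernoulli errors with success probability \(0.1\). The smallest subgaussian parameter satisfies \(b^2=0.8/(2\ln9)\) \cite{bern}, so \(B^2\approx2.02\). Let \(p_0\) be of order \(n^{1/3}\). The table shows the critical values of \(\gamma\), computed from the formulas. Its first row corresponds to the dimensions simulated in \cite{szulc}. In the first two rows our theorem covers both original criteria.

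\begin{center}
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{general designs}&\multicolumn{2}{c}{under (\ref{riesz}) and (\ref{order})}\\
\(\delta\)&mBIC&mBIC2&mBIC&mBIC2\\\hline
2&1.77&1.94&0.76&0.93\\
4&1.90&1.98&0.88&0.96\\
\(\infty\)&2.02&2.02&1&1
\end{tabular}
\end{center}

\subsection{Least favourable designs}
We now show that the term \(B^2\ln n\) cannot be lowered, and that the factor \(B^2\) returns to \(\ln p\) when \(L/\ell\) stays bounded. The second construction uses the sparse block matrices of Kane and Nelson \cite{kn}.

\begin{theorem}\label{sharp}
Let the errors be subgaussian, and let \(b\) be their smallest subgaussian parameter. Let \(p_0\ln p=o(n)\) and \(L\ln p=o(n)\). Suppose that
\begin{itemize}
\item[(a)] \(\limsup\pi_n/(2B^2\ln n)<1\), or
\item[(b)] \(L=O(\ell)\) and \(\limsup\pi_n/(2B^2\ln p)<1\).
\end{itemize}
Then there are deterministic \(X\) and \(\beta\), satisfying (\ref{ident}) and the sparse Riesz condition of order \(L\), for which the criterion selects \(s_0\) with probability tending to zero.
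\end{theorem}

\begin{proof}
We describe \(X/\sqrt n\). Take three disjoint sets of rows, of sizes \(p_0\), \(N\) and \(N\), where \(N=\lfloor n/3\rfloor\). The true columns are the coordinate vectors of the first set. Each false column is \(f_l+\tau G_l\), where \(\tau>0\) is a small constant. The vectors \(G_l\) are supported on the third set and form a matrix with \(\frac12\|a\|^2\leq\|Ga\|^2\leq2\|a\|^2\) whenever \(a\) has at most \(L\) non-zero entries \cite{rip}. The vectors \(f_l\) are supported on the second set and have norm at most one.

The condition (\ref{ident}) holds if the true coefficients are large enough. The condition (\ref{riesz}) holds if the matrices formed by any \(L\) of the \(f_l\) have uniformly bounded spectral norms. By fact \ref{f1}, \(\max_l|\ip{G_l}{\e}|\leq3B\sqrt h\) with probability tending to one, and then
\begin{equation*}
n\ln\frac{\RSS(s_0)}{\RSS(s_0\cup\{l\})}\geq\frac{n}{\RSS(s_0)}\cdot\frac{\big(|\ip{f_l}{\e}|-3\tau B\sqrt h\big)_+^2}{1+2\tau^2}.
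\end{equation*}
Put \(h_0=\ln n\) in case (a) and \(h_0=h\) in case (b). In both cases \(h=O(h_0)\); in case (a) this follows from the assumption and \(\gamma>0\). Since \(\tau\) may be arbitrarily small, it suffices to find, for each \(B_1\in(0,B)\), admissible vectors \(f_l\) with
\begin{equation}\label{goal}
\max_l\ip{f_l}{\e}^2\geq(2B_1^2+o_p(1))h_0.
\end{equation}

Let \(\Lambda(t)=\ln\E e^{t\e_1}\). Because \(B\) is the smallest parameter, \(\Lambda(t)>B_1^2t^2/2\) for some \(t\). Changing the sign of the errors if necessary, we take \(t>0\). For \(y=\Lambda'(t)>0\), the Legendre transform of \(\Lambda\) satisfies
\begin{equation*}
\Lambda^*(y)=ty-\Lambda(t)<ty-B_1^2t^2/2\leq y^2/(2B_1^2).
\end{equation*}
Put \(m=\lfloor2B_1^2h_0/y^2\rfloor\), and choose \(\rho\) with \(2B_1^2\Lambda^*(y)/y^2<\rho<1\).

In case (a), let \(\lfloor N/m\rfloor\) of the \(f_l\) be indicators of disjoint blocks of \(m\) rows, divided by \(\sqrt m\), and let the others be zero. Fix \(y'\in(0,y)\). By Cram\'er's theorem \cite{dz}, the mean of the errors in a block exceeds \(y'\) with probability at least \(e^{-m(\Lambda^*(y)+o(1))}\geq n^{-\rho}\). The blocks are independent and \(n^{-\rho}N/m\rightarrow\infty\), so some block has this property with probability tending to one. As \(y'\) is arbitrary, (\ref{goal}) follows.

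\stars

In case (b), form \(m\) disjoint groups of \(q=\lfloor N/m\rfloor\) rows in the second set. Note that \(\ln q/\ell\rightarrow1\). Draw the \(f_l\) independently of each other and of \(\e\), placing the entry \(1/\sqrt m\) in one uniformly chosen row of each group. Two such vectors share at least \(r\) rows with probability at most \(2^mq^{-r}\). For \(r=(m+3h)/\ln q\) this is at most \(p^{-3}\). So, with probability tending to one, all pairwise inner products are at most \(r/m=O(1/\ell)\). Since \(L=O(\ell)\), the required bound on spectral norms follows from Gershgorin's theorem.

Given \(\e\), the variable \(\sqrt m\ip{f_l}{\e}\) is a sum of \(m\) independent terms. Its cumulant generating function, divided by \(m\), is
\begin{equation*}
\hat\Lambda(u)=\frac1m\sum_{\text{groups }I}\ln\Big(\frac1q\sum_{i\in I}e^{u\e_i}\Big).
\end{equation*}
Each logarithm lies between the group means of \(u\e_i\) and of \(e^{u\e_i}\), which are uniformly integrable. Hence it converges to \(\Lambda(u)\) in \(L^1\), and so does \(\hat\Lambda(u)\). Every subsequence therefore has a further subsequence along which, almost surely, \(\hat\Lambda\rightarrow\Lambda\) at all rational points, and by convexity everywhere.

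The function \(\Lambda\) is finite and differentiable. Along such a subsequence, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz} gives, for every \(y'\in(0,y)\),
\begin{equation*}
\p\big(\ip{f_l}{\e}>y'\sqrt m\mid\e\big)\geq e^{-m(\Lambda^*(y)+o(1))}\geq p^{-\rho}.
\end{equation*}
The \(p-p_0\) vectors are conditionally independent, so (\ref{goal}) holds under the joint distribution of \(\e\) and the \(f_l\). By Fubini's theorem and Markov's inequality, it also holds for some deterministic choice of the \(f_l\) with the above bound on inner products.
\end{proof}

Theorems \ref{main} and \ref{sharp} show that \(M_n\), with the smallest \(b\), is the exact threshold under (\ref{riesz}) and (\ref{order}). Indeed, let \(\limsup\pi_n/M_n<1\), and pass to a subsequence on which \(\ln p/\ln n\rightarrow\delta\). If \(\delta>B^2\), the criterion fails for every such design, by theorem \ref{main}(b). If \(\delta\leq B^2\), it fails for some design, by theorem \ref{sharp}(a).

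The term \(-2\ln p_0\) in \(\pi_n\) cannot be ignored. For \(p=n\) and \(p_0=\lfloor n^{0.9}\rfloor\), theorem \ref{sharp}(a) shows that \(\mBIK_\gamma\) can fail for every \(\gamma<B^2+0.4\). So the statements about \(\mBIK_\gamma\) with \(\gamma>B^2\) in \cite[Theorems 4 and 6]{szulc} need an additional assumption, for example \(p_0^2=O(n)\).

Finally, the first condition in (\ref{par}) is necessary for errors with Pareto tails of index \(\nu\). In the above construction, take as false columns the \(N\) coordinate vectors of the second set, followed by columns of \(G\). If \(\ln p=O(n^{2/\nu})\), then for every constant \(A\), the largest of these \(N\) squared errors exceeds \(A\ln p\) with probability bounded away from zero. Hence no \(\gamma\) gives consistency.

\section{Discussion}
Besides identifying the true model, the sparse Riesz condition limits how well a design can exploit non-gaussian errors. At most about \(n\) columns can be concentrated on a few observations, and only these pay the factor \(b^2/\sigma^2\). When \(p\) grows faster than every power of \(n\), any \(\gamma>1\) works for all subgaussian distributions, so the subgaussian parameter does not have to be known. With \(K=1\), theorem \ref{upper} also bounds the largest correlation between the columns and the errors, which is the quantity used to tune LASSO and the procedures of \cite{pok}.

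The Pareto simulations in \cite{szulc} have \(p=n^2/10\). By our last example, their good results cannot be derived from the sparse Riesz condition alone, and some further property of the gaussian design is needed to explain them.

Our results concern the leading term of the penalty. They do not decide the case \(\pi_n/M_n\rightarrow1\), which includes \(\gamma=1\) when \(p\) grows faster than every power of \(n\). We have also not examined whether the second condition in (\ref{par}) can be relaxed. Of the two requirements in (\ref{order}), the second is necessary by theorem \ref{sharp}(b). We do not know whether the first can be weakened to \(L\geq2K\).

\end{document}
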